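# Sorting and Pricing: Short Proofs of Calibration and Tractability for Multivariate Conformal Predictive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ndiaye (2025) ranks a vector-valued score by matching it, together with $n$ calibration scores, to $n+1$ reference cells. His main theorem states that this rank is exactly calibrated in finite samples. A companion theorem makes the ranks of all candidates computable after $O(n^3)$ operations. We give short proofs of both at full strength. Calibration follows by counting the orderings of the sample that fall in one fixed set, with no equivariance lemma and no conditioning on the unordered sample. The computational theorem follows from one inequality and one loop that lowers prices. It needs no path–cycle decomposition, linear programming duality, or external solver. The ideas are classical, and no outside theorem is used in the proofs.

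## 1 Introduction

How much machinery does it take to give a vector a valid rank? For real numbers, very little. Exactly one ordering of a sample without ties is increasing, and exchangeability makes all orderings equally likely to be that one. Scalar conformal prediction and conformal predictive distributions rest on this fact (Vovk et al., 2005, 2017).

Ndiaye (2025) extends these methods to $\mathbb R^d$. A candidate score joins the calibration scores in an optimal assignment to fixed reference points, and the label it receives serves as its rank. Two facts make this useful. The label of the true future score is uniform, and the infinitely many assignment problems, one per candidate, can be solved together.

> *Can both facts be proved directly, in the way they are proved on the line?*

### 1.1 Where Sorting and Prices Enter

The existing proofs of calibration study the optimal assignment as a function of the sample. They must therefore track how it changes when the sample is reordered. We keep the labels in a fixed order and ask only whether a list of observations is already in its cheapest order. This is membership in a fixed set, so exchangeability applies to it directly.

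For computation, the existing proof compares the optimal assignments that leave different labels vacant. We instead put prices on the labels so that, whichever label the candidate takes, every calibration score can still have one of its cheapest labels. One price vector then certifies all these assignments at once.

### 1.2 Contributions Overview

- *Calibration by Counting.* Theorem 1 is Ndiaye's Finite-Sample Calibration theorem, with all its conclusions. Its proof uses no lemma.
- *A Self-Contained Algorithm.* Theorem 4 contains his shortest-path formula and complexity bounds. Its proof includes the assignment solver, because the step that inserts a candidate also inserts the calibration scores one at a time.
- *One Extra Target Suffices.* The same inequality shows that the conformal rank is the plug-in rank of ordinary transport from the $n$ calibration scores to $n+1$ targets (Corollary 6).

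The table lists what each proof uses.

| Result | Ndiaye (2025) | This paper |
|---|---|---|
| Calibration | A transformation rule for the minimizers, equivariance of the optimum, equality of the label marginals, averaging over observations | A count of equally likely events |
| Computation | A dummy row, two path–cycle lemmas, exclusion of negative cycles, reduced weights, the Birkhoff–von Neumann theorem, duality, an assignment solver, Dijkstra's algorithm | One inequality (Lemma 2) and one loop (Lemma 3) |

The known calibration proofs are already short, so the saving there is modest. Most of the material removed belongs to the second row.

### 1.3 Related Work

**Distribution-free ranks.** Our count is the textbook argument for scalar ranks (Hájek and Šidák, 1967), with "increasing" replaced by "cheapest". We claim no new probabilistic principle. For independent samples from an absolutely continuous law, uniformity of transport ranks appears in Hallin et al. (2021) and Deb and Sen (2023, Proposition 2.2 of the arXiv version). Zhang et al. (2026, Appendix F.2) prove coverage for a variant of Ndiaye's construction by combining equivariance with conditioning on the unordered sample.

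**Leave-one-out matchings.** Kao et al. (2000) compute the optimal matching values after every single-vertex deletion. Like Ndiaye, they decompose the difference of two matchings into paths and cycles, then call a matching solver and a path solver. Their reduction is brief once those two solvers are granted. Our argument needs neither the decomposition nor the solvers.

**Prices in assignment problems.** Lemma 2 is the usual weak-duality computation. The loop in Lemma 3 is the price update of the Hungarian method (Kuhn, 1955), with the bookkeeping of Dijkstra (1959). Trees of tight edges are central in Balinski (1985), and assignments are built incrementally by Akgül (1988) and Toroslu and Üçoluk (2007). The link between prices and leave-one-out values goes back at least to Leonard (1983).

**Rent division with a secretive agent.** Prices that accommodate any choice by one last participant are studied in fair division. Arunachaleswaran et al. (2019) obtain them from a KKM-type lemma or a linear program. The shift along pointers at the end of our Lemma 3 is their Lemma 1.

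**Tropical Cramer's rule.** The leave-one-cell costs are the maximal tropical minors of the cost matrix. Their identification with the dual solution of a transportation problem is due to Richter-Gebert et al. (2005) for generic matrices and to Akian et al. (2014, Theorem 8.5 of the arXiv version) in general. Corollary 6 reproves this identity and applies it to conformal ranks.

## 2 From Ranks to Prices: the Univariate Case

This section is only an illustration. Throughout the paper, $n\ge1$, $N=n+1$ and $[N]=\{1,\dots,N\}$.

Take real targets $m_1<\dots<m_N$ and calibration scores $Z_{(1)}<\dots<Z_{(n)}$. A point $z$ pays $(z-m_j)^2+p_j$ for label $j$, where $p_j$ is the price of that label. Choose the prices so that $Z_{(i)}$ pays the same for labels $i$ and $i+1$. Then
$$
\big[(z-m_{i+1})^2+p_{i+1}\big]-\big[(z-m_i)^2+p_i\big]=2(m_{i+1}-m_i)(Z_{(i)}-z).
$$
A candidate in the $j$th gap between calibration scores therefore finds label $j$ cheapest. Its cheapest label is its rank.

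When the candidate takes label $j$, the score $Z_{(i)}$ takes label $i$ if $i<j$ and label $i+1$ otherwise. Every calibration score keeps a cheapest label, whatever $j$ is. Section 4 constructs prices with this property for arbitrary costs.

## 3 Multivariate Calibration by Sorting

### 3.1 The Augmented Assignment

We recall Ndiaye's construction. Let $\nu$ be a probability law on the unit ball $\mathcal U\subset\mathbb R^d$, for instance the spherical-uniform law. Fix a Borel partition $L_1,\dots,L_N$ of $\mathcal U$ with $\nu(L_j)=1/N$. Let $m_j$ be the mean of $\nu(\cdot\mid L_j)$, and set
$$
\nu_N=\frac1N\sum_{j=1}^N\delta_{m_j},\qquad c_j(x)=\|x-m_j\|^2 .
$$
Given calibration scores $Z_1,\dots,Z_n$ and a candidate $z\in\mathbb R^d$, choose
$$
\sigma_z\in\operatorname*{argmin}_{\sigma\in\mathfrak S_N}\Big\{\sum_{i=1}^n c_{\sigma(i)}(Z_i)+c_{\sigma(N)}(z)\Big\},\tag{1}
$$
with any fixed measurable rule for ties. The candidate's label, transform and reference kernel are
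$$
k(z)=\sigma_z(N),\qquad T(z)=m_{k(z)},\qquad K(z,\cdot)=\nu(\cdot\mid L_{k(z)}).
$$

### 3.2 The Finite-Sample Guarantee

Call a list $(x_1,\dots,x_N)$ of vectors *sorted* if no reordering of it has a smaller value of $\sum_j c_j(x_j)$. The sorted lists form a fixed Borel set, described by finitely many inequalities. On the line, with increasing targets, they are the nondecreasing lists.

Solving (1) amounts to sorting the augmented sample, and a label is a position in the sorted list.

**Theorem 1 (Finite-Sample Calibration; Ndiaye, 2025).** *Let $Z_1,\dots,Z_N$ be exchangeable random vectors in $\mathbb R^d$. Suppose that (1) almost surely has a unique minimizer at $z=Z_N$. Given the sample, draw $W$ from $K(Z_N,\cdot)$. Then*
$$
k(Z_N)\sim\operatorname{Uniform}[N],\qquad T(Z_N)\sim\nu_N,\qquad W\sim\nu .
$$
*Equivalently, for every fixed $J\subseteq[N]$ and Borel set $B\subseteq\mathcal U$,*
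$$
\mathbb P\{k(Z_N)\in J\}=\frac{|J|}{N},\qquad
\mathbb P\{Z_N\in T^{-1}(B)\}=\frac{\#\{j:m_j\in B\}}{N},\qquad
\mathbb P\{W\in B\}=\nu(B).
$$

The proof is in Appendix A.1, and it works for any measurable costs $c_j$. The original statement also assumes that the observations have no ties. Uniqueness already implies this, since two equal observations could exchange labels at no cost.

## 4 Geometry and Computation by Pricing

Let $C$ be any real $n\times N$ matrix. In the application, $C_{ij}=c_j(Z_i)$.

An *assignment* is an injection $\pi:[n]\to[N]$, and its cost is $C(\pi)=\sum_iC_{i,\pi(i)}$. It leaves exactly one label *vacant*. Every other label $a$ has a *holder* $i(a)=\pi^{-1}(a)$. The *leave-one-cell cost* $\ell_j$ is the least cost of an assignment that leaves $j$ vacant.

### 4.1 Supporting Prices

At prices $p\in\mathbb R^N$, row $i$ *demands* the labels $j$ that minimize $C_{ij}+p_j$. The prices *support* $\pi$ if every row $i$ demands $\pi(i)$. Put
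$$
\kappa(p)=\sum_{i=1}^n\min_{b\in[N]}(C_{ib}+p_b)-\sum_{b=1}^Np_b .
$$

**Lemma 2 (Price Bound).** *If $\pi$ leaves $j$ vacant, then*
$$
C(\pi)\ge\kappa(p)+p_j,
$$
*with equality exactly when $p$ supports $\pi$. In that case $C(\pi)=\ell_j=\kappa(p)+p_j$.*

We therefore want one price vector that supports an assignment for every vacancy. Start from a single supported assignment, and lower the price of its vacant label until some row is willing to move there. That row's label can now be vacated too. Lower both prices together until another row is willing to move, and continue.

**Lemma 3 (Price Lowering).** *Suppose we are given an assignment $\pi$ with vacant label $k$, and prices supporting it. In $O(n^2)$ operations we can find new prices supporting $\pi$, and one pointer $a\to b$ out of each label $a\ne k$, such that:*

- *for each pointer $a\to b$, the holder of $a$ demands $b$ at the new prices;*
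- *from every label $j$, the pointers form a simple path to $k$.*

*Moving each holder on this path one step forward gives, in $O(n)$ operations, a supported assignment $\pi_j$ that leaves $j$ vacant.*

### 4.2 The Algorithm

Once every label can be vacated, a new row can simply take a label it demands. We then open one more label and apply Lemma 3 again. Repeating this step is the whole algorithm.

**Theorem 4 (Leave-One-Cell Costs; Ndiaye, 2025).**

1. *All of $\ell_1,\dots,\ell_N$ can be computed from $C$ in $O(n^3)$ operations. An assignment $\pi_j$ that leaves a given $j$ vacant and attains $\ell_j$ can then be recovered in $O(n)$.*
2. *The $O(n^3)$ bound drops to $O(n^2)$ if a solver supplies an optimal assignment and its dual variables, that is, numbers satisfying $u_i+v_j\le C_{ij}$ with equality on matched pairs.*
3. *Let $\pi^\star$ leave $k^\star$ vacant and have cost $\ell_{k^\star}$. Write $i(a)$ for its holders. For $a\neq k^\star$ and $b\in[N]$, give the edge $a\to b$ the weight $w(a\to b)=C_{i(a),b}-C_{i(a),a}$. Then, for every $j$, the least weight of a walk from $j$ to $k^\star$ is*
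$$
\operatorname{dist}_w(j,k^\star)=\ell_j-\ell_{k^\star}.
$$
*A simple path attains this weight, and moving the holders along any such path gives an assignment attaining $\ell_j$.*

### 4.3 Polyhedral Cells and Monotonicity

The geometry follows as in Ndiaye (2025). We include the deduction for completeness.

**Corollary 5 (All Candidates at Once).** *Append any row $r\in\mathbb R^N$ to $C$. The optimal cost of the square problem is $\min_j(\ell_j+r_j)$. The optimal labels for the new row are exactly the minimizers $j$, and $\pi_j$ completes each of them to an optimal permutation.*

*For problem (1), put $\phi_j=(\|m_j\|^2+\ell_j)/2$. Label $j$ is optimal exactly on the polyhedron*
$$
V_j=\{z:\langle z,m_b-m_j\rangle\le\phi_b-\phi_j\ \text{ for all }b\in[N]\}.
$$
*Moreover, $T(z)$ is a subgradient at $z$ of the convex function $\Phi(z)=\max_j\{\langle z,m_j\rangle-\phi_j\}$, and $T$ is cyclically monotone.*

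Including the construction of $C$, preprocessing takes $O(n^2d+n^3)$ operations. Each candidate is then labelled in $O(nd)$.

## 5 Conformal Inference with One Extra Target

Consider ordinary transport from $\frac1n\sum_{i\le n}\delta_{Z_i}$ to $\nu_N$, with no candidate involved. Its Kantorovich dual objective is
$$
D(p)=\frac1n\sum_{i=1}^n\min_j\{c_j(Z_i)+p_j\}-\frac1N\sum_{j=1}^Np_j .
$$

**Corollary 6 (Plug-In Form).** *The maximizers of $D$ are exactly the vectors $(\ell_j+\gamma)_{j\in[N]}$ with $\gamma\in\mathbb R$. Under the assumptions of Theorem 1, almost surely every maximizer $p$ satisfies*
$$
\operatorname*{argmin}_j\{c_j(Z_N)+p_j\}=\{k(Z_N)\}.
$$

In supervised prediction, take $Z_i=S(X_i,Y_i;\widehat y)$, where the pairs $(X_i,Y_i)$ are exchangeable and $\widehat y$ is trained independently of them. These scores are exchangeable given the training sample. Fit a maximizer $p$ of $D$, and accept an outcome when the cheapest label for its score lies in a fixed set $J$. Under the uniqueness assumption, Theorem 1 and Corollary 6 give coverage exactly $|J|/N$.

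## Appendix A: Proofs

### A.1 Proof of Theorem 1

For $\tau\in\mathfrak S_N$, let $E_\tau$ be the event that $(Z_{\tau(1)},\dots,Z_{\tau(N)})$ is sorted. This says that it is optimal to give label $j$ to observation $\tau(j)$ for every $j$.

By exchangeability, the $N!$ events $E_\tau$ have the same probability. By uniqueness, almost surely exactly one of them occurs. Each therefore has probability $1/N!$, and
$$
\mathbb P\{k(Z_N)=j\}=\sum_{\tau:\ \tau(j)=N}\mathbb P(E_\tau)=\frac{(N-1)!}{N!}=\frac1N .
$$
Hence $T(Z_N)=m_{k(Z_N)}$ has law $\nu_N$, and
$$
\mathbb P\{W\in B\}=\sum_{j=1}^N\frac1N\,\nu(B\mid L_j)=\sum_{j=1}^N\nu(B\cap L_j)=\nu(B).\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

The assignment uses every label except $j$ exactly once, so
$$
C(\pi)=\sum_{i=1}^n\big(C_{i,\pi(i)}+p_{\pi(i)}\big)-\sum_{b=1}^Np_b+p_j\ \ge\ \kappa(p)+p_j .
$$
Equality holds exactly when every row demands its label. The bound is the same for all assignments leaving $j$ vacant, so one that meets it has cost $\ell_j$. $\blacksquare$

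### A.3 Proof of Lemma 3

We grow a set $S$ of labels, starting from $\{k\}$, and maintain two properties:

- (a) The current prices $p$ support $\pi$.
- (b) Each $a\in S\setminus\{k\}$ points to a label that joined $S$ earlier and that $i(a)$ demands.

For $a\ne k$ and $b\in[N]$, define the slack
$$
s(a,b)=\big(C_{i(a),b}+p_b\big)-\big(C_{i(a),a}+p_a\big).
$$
Property (a) says that all slacks are nonnegative. While $S\ne[N]$, perform the following round.

> Choose $a\notin S$ and $b\in S$ with the smallest slack $\delta=s(a,b)$. Lower every price in $S$ by $\delta$. Then add $a$ to $S$, with pointer $a\to b$.

Consider the price change, before $a$ is added. A row that demanded a label in $S$ still demands it, because no other price fell by more. This preserves (b), and it preserves (a) for holders of labels in $S$. For the other holders, slacks toward labels outside $S$ are unchanged, and slacks toward $S$ stay nonnegative by the choice of $\delta$. Thus (a) holds. Now $s(a,b)=0$, so $i(a)$ demands $b$ and the new pointer satisfies (b).

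After $n$ rounds, $S=[N]$. Pointers lead to earlier labels, so from any $j$ they form a simple path ending at $k$. Moving the holders along it leaves $j$ vacant and every other label held once. Each row still holds a label it demands.

For the running time, store for each $a\notin S$ a label $b\in S$ minimizing $C_{i(a),b}+p_b$. Lowering all prices in $S$ equally keeps this choice valid, and a new member of $S$ requires one comparison for each $a$. Each round therefore takes $O(n)$ operations. $\blacksquare$

### A.4 Proof of Theorem 4

*Part 1.* For $t=0,\dots,n$, we construct the output of Lemma 3 for rows $[t]$ and labels $[t+1]$. For $t=0$, take the empty assignment and $p_1=0$.

Suppose stage $t-1$ is complete. Give row $t$ a label $j\in[t]$ that it demands, and assign the earlier rows by the current $\pi_j$. Call the result $\pi$. Open label $t+1$ at the price
$$
p_{t+1}=\max_{i\le t}\big(C_{i,\pi(i)}+p_{\pi(i)}-C_{i,t+1}\big).
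$$
No row strictly prefers the new label, so $\pi$ is supported and leaves $t+1$ vacant. Lemma 3 completes stage $t$ in $O(t^2)$ operations.

The total is $O(n^3)$. The final prices support every $\pi_j$, so Lemma 2 gives $C(\pi_j)=\ell_j=\kappa(p)+p_j$ for all $j$. Evaluating $\kappa(p)$ takes $O(n^2)$ operations.

*Part 2.* The prices $p=-v$ support the supplied assignment. One application of Lemma 3, followed by Lemma 2, gives every $\ell_j$ and $\pi_j$.

*Part 3.* At the prices from Part 1, $C(\pi^\star)=\ell_{k^\star}=\kappa(p)+p_{k^\star}$. These prices therefore support $\pi^\star$, by Lemma 2. Apply Lemma 3 to $\pi^\star$, and now write $p$ for the resulting prices. They support an assignment for every vacancy, so Lemma 2 gives $p_a-p_b=\ell_a-\ell_b$. Hence
$$
w(a\to b)=s(a,b)+p_a-p_b\ \ge\ \ell_a-\ell_b,
$$
with equality along pointers.

Summing this inequality shows that every walk from $j$ to $k^\star$ has weight at least $\ell_j-\ell_{k^\star}$. The pointer path, which is simple, has exactly this weight. Moving the holders along any simple path from $j$ to $k^\star$ vacates $j$ and adds the weight of the path to $C(\pi^\star)$. A shortest simple path therefore gives cost $\ell_j$. $\blacksquare$

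### A.5 Proof of Corollary 5

Among permutations that give label $j$ to the new row, the least cost is $\ell_j+r_j$, attained by $\pi_j$. Minimizing over $j$ proves the first part.

For $r_j=\|z-m_j\|^2$,
$$
\ell_j+r_j=\|z\|^2-2\big(\langle z,m_j\rangle-\phi_j\big).
$$
Thus $j$ is optimal exactly when it attains the maximum defining $\Phi(z)$, which is the condition $z\in V_j$. For every $z'$,
$$
\Phi(z')\ge\langle z',m_{k(z)}\rangle-\phi_{k(z)}=\Phi(z)+\langle T(z),z'-z\rangle .
$$
This is the subgradient inequality. Summing it around a cycle $z_1,\dots,z_q,z_{q+1}=z_1$ gives $\sum_{h=1}^q\langle T(z_h),z_{h+1}-z_h\rangle\le0$, which is cyclic monotonicity. $\blacksquare$

### A.6 Proof of Corollary 6

Lemma 2 gives $\kappa(p)+p_j\le\ell_j$ for every $p$ and $j$. Since $N=n+1$,
$$
nD(p)=\frac1N\sum_{j=1}^N\big(\kappa(p)+p_j\big)\le\frac1N\sum_{j=1}^N\ell_j .
$$
The prices constructed in Appendix A.4 attain this bound. Every maximizer must then satisfy $p_j=\ell_j-\kappa(p)$ for all $j$. Adding a constant to all prices leaves $D$ unchanged, so the maximizers are as stated.

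By Corollary 5, the labels minimizing $c_j(z)+p_j$ are exactly the optimal labels for $z$ in (1). At $z=Z_N$, uniqueness leaves only $k(Z_N)$, almost surely. $\blacksquare$
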